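# Sharp Rates without Complexity Assumptions: How Large Can a Weakly sub-Gaussian Class Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis class is weakly sub-Gaussian if its differences satisfy $\|f\|_{\Psi_p}\le L\|f\|_{L^2}^{\eta}$. Ziemann, Tu, Pappas and Matni introduced this condition to control the burn-in of learning from dependent data, and treated the complexity of the class as a separate input. We show that for convex classes and finite $p$, the condition bounds the complexity by itself exactly when $\eta p>2$. In that case the worst-case squared error is $n^{-\kappa}$, where

$$\kappa=\min\Big\{\eta,\ \frac{p-2}{2p-2-\eta p}\Big\}.$$

The rate is sharp up to constants when the second entry is smaller, and up to logarithms otherwise. It is attained on $\beta$-mixing data with no sample size deflation in the leading term. If $\eta p\le2$, learning can be impossible even without noise. Empirical risk minimization has a threshold of its own: within the learnable region, it is uniformly consistent if and only if $\eta^2p>2(1-\eta)$. The proof applies chaining to the posterior covariance of a Gaussian denoising problem, which we control by Pisier's linearization argument.

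## 1 Introduction

Guarantees for learning with the square loss usually rest on two hypotheses. One limits the size of the class, through entropy or a chaining functional. The other limits the tails of its members, through a comparison of norms. Ziemann et al. (2024) show that a mild hypothesis of the second kind,

$$\|f-g\|_{\Psi_p}\le L\|f-g\|_{L^2}^{\eta}\quad(f,g\in\mathscr F),\qquad \|f\|_{\Psi_p}=\sup_{q\ge1}q^{-1/p}\|f\|_{L^q},\tag{1.1}$$

removes the mixing time from the leading term of the error. In their theorem, $L$ and $\eta$ affect only the burn-in. The rate comes from a critical radius, to be computed class by class.

Their main example suggests that the two hypotheses are related. Functions of smoothness $s$ in dimension $d$ satisfy (1.1) with $p=\infty$ and $\eta=2s/(2s+d)$, and this number is also their minimax exponent. For $p=\infty$ there is a classical explanation. Inequality (1.1) then bounds the modulus of continuity of point evaluation, which governs pointwise risk in white noise (Donoho and Liu, 1991).

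For finite $p$ this explanation fails. Each function may be large on its own exceptional set, and the pointwise supremum over a tiny $L^2$ ball can be arbitrarily large everywhere (Proposition 4.4). At $p=2$, even the unit ball of an infinite-dimensional Gaussian Hilbert space satisfies (1.1). We therefore ask: *for which $(\eta,p)$ does (1.1) alone make a convex class learnable, and at what rate?*

### 1.1 Contribution

Fix $p\in[2,\infty)$ and $\eta\in(0,1)$. An **$(\eta,p)$-class** is a convex set $\mathscr F$ of real functions, together with a covariate law $\mathsf P_X$, such that (1.1) holds with $L=1$. Dividing the class by $L^{1/(1-\eta)}$ reduces the general case to this one. Convexity is needed: an infinite family of independent signs satisfies (1.1) with $L=2$ for all $\eta$ and $p$.

**Informal version of Theorems 3.1–3.3.** *In the worst case over $(\eta,p)$-classes, realizable regression and empirical risk minimization (ERM) behave as follows.*

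| Region | Minimax squared error | Is ERM uniformly consistent? |
|---|---|---|
| $\eta\le 2/p$ | does not tend to zero | no |
| $2/p<\eta\le1-2/p$ | $n^{-\eta}$, up to logarithms | exactly when $\eta^2p>2(1-\eta)$ |
| $\eta>\max\{2/p,\,1-2/p\}$ | $n^{-(p-2)/(2p-2-\eta p)}$, up to constants | yes |

*For sufficiently fast mixing, the same rates hold with dependence entering the leading term only through the weak variance. If $\eta>1/2$, realizability is not needed.*

The first transition is discontinuous: as $\eta\downarrow2/p$, the exponent tends to $\min\{2/p,1/2\}$. There is also an open region where learning is possible at a polynomial rate, yet ERM fails. The point $(\eta,p)=(1/3,8)$ lies in it.

### 1.2 Proof Outline

The main task is to bound the metric entropy of an arbitrary $(\eta,p)$-class. By Fano's inequality, it suffices to bound the Bayes risk of recovering a random member of the class from Gaussian noise of level $\sigma$. This risk is the trace of the expected posterior covariance $\Sigma$.

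- The ellipsoid defined by $\Sigma$ lies in $\mathscr F-\mathscr F$. The trace is the second moment of the pointwise supremum over this ellipsoid, so it can be bounded by chaining.
- The averaged estimation error is a nonlinear function of the noise $G$, with values in $2(\mathscr F-\mathscr F)$ and linear part $\Sigma G/\sigma$. Pisier's argument places this linear part close to a logarithmic multiple of $\mathscr F-\mathscr F$.
- The dual Sudakov inequality then provides small covers of the ellipsoid. Inequality (1.1) turns them into covers in $\Psi_p$.
- We chain on dyadic bands of the spectrum of $\Sigma$. Small eigenvalues are negligible when $\eta p>2$. The two rates arise according to whether the coarse or the fine levels of the chain dominate.

### 1.3 Further Preliminaries

**Notation.** We write $\|\cdot\|_q$ for the norm of $L^q(\mathsf P_X)$, and $\mathcal N(\mathscr F,\varepsilon)$ for the $L^2$ covering number with centers in $\mathscr F$. The constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $(\eta,p)$. The gauge of a symmetric convex set $K$ is $\|\cdot\|_K$. The variables $\zeta_j$ are independent uniform signs.

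Since $\|f\|_2\le\sqrt2\|f\|_{\Psi_p}$, an $(\eta,p)$-class has $L^2$ diameter at most $b=2^{1/(2-2\eta)}$. By homogeneity,

$$f\in t(\mathscr F-\mathscr F)\quad\Longrightarrow\quad\|f\|_{\Psi_p}\le t^{1-\eta}\|f\|_2^\eta.\tag{1.2}$$

When $\eta p>2$, set

$$\alpha=\frac{2(1-\eta)}{\min\{\eta,1-2/p\}},\qquad \kappa=\frac2{2+\alpha},\qquad 
\nu=\begin{cases}4/p,&\eta<1-2/p,\\ 4/p+2,&\eta=1-2/p,\\ 0,&\eta>1-2/p,\end{cases}$$

and $H(\varepsilon)=\varepsilon^{-\alpha}\log^{\nu/\kappa}(e+1/\varepsilon)$. This $\kappa$ agrees with the one in the abstract. Moreover, $\alpha<2$ if and only if $\eta>1/2$.

**Standard tools.** We use the following results.

- *Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann, 1986). Let $|\cdot|$ be a seminorm on a Euclidean space with standard Gaussian vector $G$. For $s\ge1$, the unit ball is a union of at most $e^s$ sets of $|\cdot|$-diameter at most $C\,\mathbf E|G|/\sqrt s$.
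- *Median of means* (see Bartl and Mendelson, 2025, Theorem 2.1). Let $\delta\le1/2$. From $N\ge C\log(1/\delta)$ iid copies of a variable with variance $v^2$, its mean can be estimated to within $Cv\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$.
- *Assouad's lemma* (see Tsybakov, 2009, Chapter 2). Suppose $\mathscr F$ contains all functions $a\sum_{j\le m}\pm\phi_j$, with $\phi_j$ orthonormal. Given $n$ iid observations with independent $N(0,V)$ noise and $na^2\le V$, the minimax squared $L^2$ error is at least $cma^2$.

## 2 $\Psi_p$-Norms, Gaussian Denoising and Posterior Covariances

This section states the geometric results, whose proofs are in Appendices A and B. Let $r_s(T)$ be the infimum of the $r$ for which $T$ is a union of at most $e^s$ sets of $\Psi_p$-diameter at most $r$. Sums over $s$ always run over the powers of two $1,2,4,\dots$

**Lemma 2.1 (Chaining).** *Let $T\subset L_{\Psi_p}$ be countable and let $S$ be a power of two. There is a map $\pi:T\to T$ with at most $e^S$ values such that*

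$$\Big\|\sup_{f\in T}|f-\pi f|\Big\|_2\lesssim\sum_{s\ge S}s^{1/p}r_s(T).$$

### 2.1 The Posterior Covariance

Let $\mathscr F$ be an $(\eta,p)$-class, and let $\theta$ be a random element of $\mathscr F-\mathscr F$ with finitely many values. Let $K\subset\mathscr F-\mathscr F$ be the symmetric convex hull of these values. Equip their span $\mathsf U$ with the $L^2$ inner product, and let $B$ be its unit ball. For an independent standard Gaussian vector $G$ in $\mathsf U$, put

$$Z=\theta+\sigma G,\qquad \xi=\mathbf E[\theta\mid Z]-\theta,\qquad \Sigma=\mathbf E[\xi\otimes\xi],\qquad R=\operatorname{tr}\Sigma=\mathbf E\|\xi\|_2^2.$$

For an integer $J\ge1$, enlarge $K$ slightly by setting

$$w_J=2^{-J}\sqrt R,\qquad K_J=K+\{h\in\mathsf U:\ \|h\|_2\le w_J,\ \|h\|_{\Psi_p}\le w_J^\eta\}.$$

**Lemma 2.2 (Linearization).** *We have $\Sigma\preceq\sigma^2I$ and $\Sigma^{1/2}B\subset K$. Moreover, for every $J\ge1$,*

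$$\mathbf E\|\Sigma G\|_{K_J}\lesssim J\sigma.$$

Pisier's inequality applied to $K$ itself would cost a factor $\log\dim\mathsf U$, over which we have no control. The enlargement removes the dimension from the estimate.

### 2.2 The Bayes Risk

**Theorem 2.1.** *If $\eta p>2$ and $\sigma\in(0,1]$, then $R\lesssim\sigma^{2\kappa}\log^\nu(e/\sigma)$.*

The bound is uniform in the class, the covariate law and the prior.

## 3 The Main Result

**Theorem 3.1 (Entropy).** *If $\eta p>2$, every $(\eta,p)$-class satisfies*

$$\log\mathcal N(\mathscr F,\varepsilon)\lesssim H(\varepsilon)\qquad\text{for all }\varepsilon>0,$$

*and some $(\eta,p)$-class satisfies $\log\mathcal N(\mathscr F,\varepsilon)\gtrsim\varepsilon^{-\alpha}$ for all small $\varepsilon$. If $\eta p\le2$, some $(\eta,p)$-class is not totally bounded.*

We turn to learning. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be stationary with $\mathbf EY^2<\infty$. Let $\beta(k)$ be the $\beta$-mixing coefficient between the observations with $i\le0$ and those with $i\ge k$.

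Assume that the square risk has a minimizer $f_\star$ in $\mathscr F\subset L^2$, and write $W_i=Y_i-f_\star(X_i)$. Let $V$ and $\Delta$ bound the weak variance and the misspecification:

$$\operatorname{Var}\Big(\frac1{\sqrt k}\sum_{i=1}^kW_ih(X_i)\Big)\le V\|h\|_2^2\quad(h\in\mathscr F-\mathscr F),\qquad \|\mathbf E[W\mid X]\|_2\le\Delta.$$

The excess risk is $\mathcal E(f)=\|f-f_\star\|_2^2-2\mathbf E[W(f-f_\star)(X)]$. By convexity and Cauchy–Schwarz,

$$\|f-f_\star\|_2^2\le\mathcal E(f)\le\|f-f_\star\|_2^2+2\Delta\|f-f_\star\|_2.\tag{3.1}$$

**Theorem 3.2 (Learning).** *Let $\mathscr F$ be an $(\eta,p)$-class with $\eta p>2$, and suppose that $\Delta=0$ or $\eta>1/2$. Fix $\varepsilon,\delta\in(0,1/2)$. There is an estimator $\widehat f\in\mathscr F$, depending on $(\mathscr F,\mathsf P_X,k,V,\Delta,\varepsilon,\delta)$, such that $\mathcal E(\widehat f)\le\varepsilon^2$ with probability at least $1-\delta-\frac nk\beta(k)$ whenever*

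$$n\ge C\left[\Big(V+k\varepsilon^{2\eta}\log^{2/p}\tfrac1\varepsilon\Big)\frac{H(\varepsilon)+\log(1/\delta)}{\varepsilon^2}+kH\Big(\frac{\varepsilon^2}{\varepsilon+\Delta}\Big)\right].\tag{3.2}$$

*Conversely, there is a single $(\eta,p)$-class on which, for iid data with $N(0,V)$ noise, the minimax squared error is at least $c(V/n)^\kappa$ for all $n\ge V$.*

Solving (3.2) for $\varepsilon^2$ gives the leading term

$$\Big(\frac Vn\Big)^{\kappa}\log^\nu\Big(e+\frac nV\Big)+\frac{V\log(1/\delta)}n.$$

Up to logarithms, the remaining terms are $(k/n)^{\kappa/(1-\eta\kappa)}$, $(k\log(1/\delta)/n)^{1/(1-\eta)}$ and $\Delta(k/n)^{1/\alpha}$. All are of higher order in $1/n$, since $1/\alpha>\kappa$ when $\eta>1/2$. Only second moments of the noise are used.

The estimator in Theorem 3.2 is not ERM, and in part of the region it cannot be. For the next result we make the usual measurability assumption that each member of $\mathscr F$ is a pointwise limit of a sequence from a fixed countable subclass.

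**Theorem 3.3 (The threshold for ERM).** *Let $\eta p>2$, and let $\widehat f_n$ denote any empirical risk minimizer.*

1. *Suppose $\eta^2p>2(1-\eta)$. Then $\mathcal E(\widehat f_n)\to0$ almost surely, for every $(\eta,p)$-class and all stationary ergodic data as above. For iid data with $|W|\le1$, we have $\mathbf E\,\mathcal E(\widehat f_n)\to0$ uniformly over classes and laws.*
2. *Suppose $\eta^2p\le2(1-\eta)$. For each $n$ there are an $(\eta,p)$-class and realizable iid data with $|W|=1$ such that, with probability at least $0.99$, every empirical risk minimizer has $\|\widehat f_n-f_\star\|_2\ge c$.*

### 3.1 Further Comparison to Related Work

Ziemann et al. (2024), building on Lecué and Mendelson (2013), express their rate through $\gamma_2$ of the class at radius $r$. For convex classes with $\eta>\max\{1/2,2/p\}$, Theorem 3.1 and Dudley's integral bound this functional by $Cr\sqrt{H(r)}$. Their tail hypothesis therefore already bounds their complexity term.

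Our weak variance is theirs with $q=1$, taken over all differences instead of a single sphere. Unlike their ERM, our estimator uses $\mathsf P_X$. Later bounds under mixing, such as those of Brock and Nagler (2026), also take covering numbers as an input.

The closest geometric results concern $p=\infty$. Grothendieck (1954) proved that a subspace on which the $L^2$ and $L^\infty$ norms are equivalent is finite-dimensional. For reproducing kernel Hilbert spaces, the embedding of an interpolation space into $L^\infty$ implies eigenvalue decay (Fischer and Steinwart, 2020). The special role of $p=2$ for Rademacher series goes back to Rodin and Semyonov (1975). We know of no earlier entropy bound that follows from (1.1) alone for finite $p$.

Eigenvalue decay controls entropy through linear approximation, and that route cannot prove Theorem 3.1. To see this, put $\chi=(\eta-2/p)/(2-2\eta)$. The calculation in Proposition 4.1, with $\min\{q,m\}$ in place of $q$, shows that

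$$\Big\{\sum_{j\le m}a_j\zeta_j:\ \|a\|_{\ell_1}\le m^{-\chi}/2\Big\}$$

is an $(\eta,p)$-class. Its Kolmogorov width in dimension $m/2$ has order $m^{-\chi}$. But $\chi<1/\alpha$, and $\chi$ vanishes at the threshold.

Several of our tools are borrowed. The polynomial argument in Lemma 2.2 is the one behind Pisier's bound on the Gaussian projection (see Pisier, 1989, Chapter 2). The passage between risk and local entropy is standard (Yang and Barron, 1999). Gaussian estimation has recently been used to study geometric complexity by Pathak and Zhivotovskiy (2026) and Zadik (2026). We take the idea of summing robust mean estimates along a chain from Bartl and Mendelson (2025).

## 4 Examples of Extremal Classes

The following examples prove all the negative statements of Section 3.

**Proposition 4.1 (An unlearnable class).** *If $\eta p\le2$, then $\mathscr F=\{\sum_ja_j\zeta_j:\|a\|_{\ell_1}\le1/2\}$ is an $(\eta,p)$-class. It is not totally bounded, and its minimax squared error from $n$ noiseless iid observations is at least $1/4$ for every $n$.*

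*Proof.* For $f\in\mathscr F-\mathscr F$, Khintchine's inequality gives

$$\|f\|_q\le\min\{1,\sqrt q\|f\|_2\}\le q^{\eta/2}\|f\|_2^\eta\le q^{1/p}\|f\|_2^\eta.$$

The orthogonal functions $\zeta_j/2$ rule out total boundedness. Now draw $f_\star$ uniformly from the first $M$ of them. The posterior is uniform on the $m$ functions consistent with the data, and $m-1$ is binomial with parameters $(M-1,2^{-n})$. The posterior variance is $(1-1/m)/4$. Let $M\to\infty$. ∎

Both rates in the learnable region come from one hyperrectangle, written in two different bases.

**Proposition 4.2 (Haar or Rademacher).** *Let $\eta p>2$ and $\gamma=1/2+1/\alpha$. Let $(\phi_j)$ be the Haar basis of $L^2[0,1]$ if $\eta\le1-2/p$, and let $\phi_j=\zeta_j$ otherwise. For small $c$,*

$$\mathscr F=\Big\{\sum_ja_j\phi_j:\ |a_j|\le cj^{-\gamma}\Big\}$$

*is an $(\eta,p)$-class, and it satisfies the lower bounds in Theorems 3.1 and 3.2.*

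*Proof.* By scaling, the first claim follows if $|a_j|\le j^{-\gamma}$ implies $\|f\|_{\Psi_p}\lesssim r^\eta$, where $f=\sum_j a_j\phi_j$ and $r=\|f\|_2\lesssim1$.

In the Haar case, level $l$ contributes at most $2^{l/2}\min\{r,2^{-l\gamma}\}$ to $\|f\|_\infty$. Summing gives $\|f\|_\infty\lesssim r^{1-1/(2\gamma)}=r^\eta$.

In the Rademacher case, $\gamma>1$. With $m=\lceil r^{-\alpha}\rceil$, we have $\|f\|_\infty\lesssim\sqrt m\,r+m^{1-\gamma}\lesssim\sqrt m\,r$. Together with Khintchine's inequality, this gives $\|f\|_q\lesssim\sqrt{\min\{q,m\}}\,r$. Hence $\|f\|_{\Psi_p}\lesssim m^{1/2-1/p}r\asymp r^\eta$.

For every $m$, the class contains the functions $cm^{-\gamma}\sum_{j\le m}\pm\phi_j$. By the Varshamov–Gilbert bound, exponentially many of these are at mutual distance $\gtrsim m^{-1/\alpha}$, which gives the entropy bound. Assouad's lemma with $m=\lceil(n/V)^{1/(2\gamma)}\rceil$ gives risk $\gtrsim m^{1-2\gamma}\asymp(V/n)^\kappa$. ∎

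When $\eta\le1-2/p$, a logarithm is necessary in the worst case over classes.

**Proposition 4.3 (Cubes).** *Let $\eta p>2$, let $X$ be uniform on $m\ge2$ points, and set*

$$h_m=\big(m^{-\eta/2}\log^{1/p}m\big)^{1/(1-\eta)}.$$

*Then $\|f\|_\infty\le h_m$ implies $\|f\|_{\Psi_p}\lesssim\|f\|_2^\eta$. Consequently, for each $n\ge2V$ some $(\eta,p)$-class has minimax squared error $\gtrsim(V/n)^\eta\log^{2/p}(n/V)$ under iid $N(0,V)$ noise.*

*Proof.* Let $u=\|f\|_2/\|f\|_\infty\in[m^{-1/2},1]$. Since $\|f\|_q\le\|f\|_\infty u^{1/q}$ for all $q\ge1$,

$$\frac{\|f\|_{\Psi_p}}{\|f\|_2^\eta}\lesssim h_m^{1-\eta}\,u^{-\eta}\log^{-1/p}(e/u).$$

The right side is largest at $u=m^{-1/2}$, where it is bounded by a constant.

Apply Assouad's lemma to $\{f:\|f\|_\infty\le ch_m\}$, taking the least $m$ with $h_m^2/m\le V/n$. It gives risk $\gtrsim h_m^2=(h_m^2/m)^\eta\log^{2/p}m$, which has the stated order. ∎

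Coupling a cube to a Rademacher sum produces functions that are small in $L^2$ but correlate with any labels.

**Proposition 4.4 (Failure of ERM).** *Part 2 of Theorem 3.3 holds. In the same range of $(\eta,p)$, for all $r,A>0$ there is an $(\eta,p)$-class such that*

$$\sup\{f(x):f\in\mathscr F-\mathscr F,\ \|f\|_2\le r\}\ge A\qquad\text{for every }x.$$

*Proof.* Fix $n$. Let $X=(I,\zeta_0,\dots,\zeta_m)$, with $I$ uniform on $\{1,\dots,m\}$ and independent of the signs. For a small constant $c\le1/20$, define

$$f_u(X)=ch_m\zeta_0u_I+\frac{\sqrt n}m\sum_{l=1}^mu_l\zeta_l,\qquad \mathscr F=\{ct+f_u:\ t\in[0,1],\ u\in[-t,t]^m\}.$$

This class is convex. A difference has the form $ct+f_u$ with $|t|\le1$ and $\|u\|_{\ell_\infty}\le2$. Call its $L^2$ norm $\rho$.

The three summands of this difference are orthogonal, so each has $L^2$ norm at most $\rho$. The first two have $\Psi_p$-norm $\lesssim c^{1-\eta}\rho^\eta$, using Proposition 4.3 for the second. For the third, put $|u|^2=m^{-1}\sum_lu_l^2$, so that $|u|\le\min\{2,\rho/(ch_m)\}$. Its $L^q$-norm is at most $\sqrt{n\min\{q,m\}/m}\,|u|$, so its $\Psi_p$-norm is at most

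$$\sqrt n\,m^{-1/p}|u|\le\frac{2\sqrt n}{m^{1/p}(ch_m)^\eta}\,\rho^\eta.$$

The hypothesis $\eta^2p\le2(1-\eta)$ gives $m^{1/p}h_m^\eta\to\infty$. At equality this is due to the logarithm in $h_m$. Thus $\mathscr F$ is an $(\eta,p)$-class for all large $m$.

Let the $Y_i$ be independent signs, independent of the covariates, so that $f_\star=0$. Write $\|\cdot\|_{(n)}$ and $\langle\cdot,\cdot\rangle_{(n)}$ for the normalized empirical norm and inner product. Let $M$ be the $n\times m$ matrix of observed signs $\zeta_1,\dots,\zeta_m$. As $m\to\infty$, we have $h_m\to0$ and, in probability,

$$\frac1mMM^{\mathsf T}\to I_n,\qquad \frac1{m\sqrt n}\sum_l|(M^{\mathsf T}Y)_l|\to\frac{\mathbf E|\zeta_1+\dots+\zeta_n|}{\sqrt n}\ge\frac1{\sqrt3}.$$

For large $m$, the following therefore hold with probability at least $0.99$:

- Every member of $\mathscr F$ satisfies $\|ct+f_u\|_{(n)}\le1.1\,t$.
- The member $f$ with $t=1/2$ and $u=\frac12\operatorname{sign}(M^{\mathsf T}Y)$ satisfies $\langle Y,f\rangle_{(n)}\ge0.26$.

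This member has empirical risk at most $1-0.52+0.55^2<0.81$. Every minimizer thus has $\|\widehat f_n\|_{(n)}\ge0.1$, which forces $t\ge1/11$ and $\|\widehat f_n\|_2\ge c/11$.

Finally, the functions $f_u$ with $\|u\|_{\ell_\infty}\le1$ lie in $\mathscr F-\mathscr F$. Their $L^2$ norms are at most $ch_m+\sqrt{n/m}$, while their pointwise supremum is at least $\sqrt n-ch_m$. Take $n$ large, and then $m$. ∎

## 5 Summary

For convex classes, the weakly sub-Gaussian condition is a complexity assumption precisely when $\eta p>2$. We determined the resulting entropy and minimax exponents, attained them under mixing without deflating the leading term, and located the separate threshold for ERM.

Some gaps remain. When $\eta\le1-2/p$, the power of the logarithm in the worst-case rate lies between $2/p$ and $\nu$. We do not claim that the terms involving $k$ in (3.2) are optimal. We have not determined the rate of ERM above its threshold, or the misspecified rate for $\eta\le1/2$.

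## A Chaining and Linearization

### A.1 Proof of Lemma 2.1

We may assume that the series converges. Choose maps $\pi_s:T\to T$ with at most $e^s$ values and $\|f-\pi_sf\|_{\Psi_p}\le2r_s(T)$.

There are at most $e^{3s}$ links $\pi_{2s}f-\pi_sf$, each of $\Psi_p$-norm at most $4r_s(T)$. Bounding a maximum by a sum of $3s$-th powers gives

$$\Big\|\max_f|\pi_{2s}f-\pi_sf|\Big\|_{3s}\le4e\,(3s)^{1/p}r_s(T).$$

Since $\sum_s\|f-\pi_sf\|_2<\infty$ and $T$ is countable, almost surely $\pi_sf\to f$ for all $f\in T$. Telescope from $\pi=\pi_S$. ∎

### A.2 Proof of Lemma 2.2

For $v\in\mathsf U$, the number $\langle v,\Sigma v\rangle$ is the least mean squared error for predicting $\langle\theta,v\rangle$ from $Z$. The predictor $\langle Z,v\rangle$ shows that $\Sigma\preceq\sigma^2I$. The predictor $0$ shows that

$$\langle v,\Sigma v\rangle^{1/2}\le\max_{f\in K}\langle f,v\rangle.$$

This compares support functions, so $\Sigma^{1/2}B\subset K$.

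For the last claim, assume $R>0$. Since $\mathbf E[\xi\mid Z]=0$, we have $\mathbf E[\xi\otimes Z]=0$ and $\mathbf E[\xi\otimes\theta]=-\Sigma$. Hence $\mathbf E[\xi\otimes G]=\Sigma/\sigma$. The function $\Phi(G)=\mathbf E[\xi\mid G]$ therefore has first Hermite component $\Sigma G/\sigma$. It takes values in $2K$ and satisfies $\mathbf E\|\Phi\|_2^2\le R$.

For $|t|\le1$ and an independent copy $G'$ of $G$, let

$$O_t\Phi(g)=\mathbf E\,\Phi\big(tg+\sqrt{1-t^2}\,G'\big).$$

This function also takes values in $2K$, and $O_t$ multiplies the $d$-th Hermite component by $t^d$.

Bernstein's inequality for polynomials gives $|Q'(0)|\le2j\max_{[-1/2,1/2]}|Q|$ when $\deg Q\le j$. By Hahn–Banach, there is a signed measure $\mu_j$ on $[-1/2,1/2]$, of total variation at most $2j$, such that $\int Q\,d\mu_j=Q'(0)$ for all such $Q$.

Set $\Phi_j=\int O_t\Phi\,d\mu_j(t)$, which takes values in $4jK$. Among degrees $d\le j$, this operation keeps degree one and removes all others. Each degree $d>j$ is multiplied by a number of modulus at most $2j\,2^{-d}\le j2^{-j}$. By orthogonality of the Hermite components,

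$$\big(\mathbf E\|\Phi_j-\Sigma G/\sigma\|_2^2\big)^{1/2}\le jw_j.\tag{A.1}$$

The difference $\Phi_{j+1}-\Phi_j$ lies in $12jK$ and has root mean square $L^2$ norm at most $2jw_j$. By (1.2) and Jensen's inequality,

$$\mathbf E\|\Phi_{j+1}-\Phi_j\|_{\Psi_p}\le(12j)^{1-\eta}(2jw_j)^\eta\le12j\,w_j^\eta.$$

Since $\mathsf U$ is finite-dimensional, (A.1) also gives $\mathbf E\|\Phi_j-\Sigma G/\sigma\|_{\Psi_p}\to0$. Summing over $j\ge J$, the remainder $h=\Sigma G/\sigma-\Phi_J$ satisfies $\mathbf E\|h\|_{\Psi_p}\lesssim Jw_J^\eta$. Therefore

$$\mathbf E\|\Sigma G/\sigma\|_{K_J}\le4J+\frac{\mathbf E\|h\|_2}{w_J}+\frac{\mathbf E\|h\|_{\Psi_p}}{w_J^\eta}\lesssim J.\qquad∎$$

## B Controlling the Bayes Risk

We prove Theorem 2.1. Assume $R>0$, and note that $R\le\mathbf E\|\theta\|_2^2\le b^2$.

**Step 1: Selecting a band of eigenvalues.** For $i\ge0$, let $R_i$ be the sum of the eigenvalues of $\Sigma$ in $(2^{-i-1}\sigma^2,\,2^{-i}\sigma^2]$. By Lemma 2.2, $\sum_iR_i=R$. Since $\sum_i(i+2)^{-2}<1$, we may fix $i$ with $R\le(i+2)^2R_i$.

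Put $\lambda=2^{-i}\sigma^2$. Let $(\lambda_l,\phi_l)_{l\le D}$ be the orthonormal eigenpairs in this band, and let $\mathsf U_i$ be their span. Then $\lambda D/2\le R_i\le\lambda D$. Define

$$T=\lambda^{-1/2}\Sigma(B\cap\mathsf U_i).$$

We have $T\subset\Sigma^{1/2}B\subset K$ and $T\subset\sqrt\lambda B$. Thus every $f\in T$ has $\|f\|_{\Psi_p}\le\lambda^{\eta/2}$. On the other hand,

$$\mathbf E\sup_{f\in T}f(X)^2=\mathbf E\sum_{l\le D}\frac{\lambda_l^2}\lambda\,\phi_l(X)^2\ge\frac{R_i}2.\tag{B.1}$$

**Step 2: Covering the ellipsoid.** Apply the dual Sudakov inequality to the seminorm $v\mapsto\lambda^{-1/2}\|\Sigma v\|_{K_J}$. By Lemma 2.2, $T$ splits into at most $e^s$ sets, within each of which every difference $f$ satisfies

$$\|f\|_2\le2\sqrt\lambda,\qquad f\in tK_J,\qquad t=CJ\sqrt{2^i/s}.$$

Write $f=t(g+h)$ with $g\in K$, $\|h\|_2\le w_J$ and $\|h\|_{\Psi_p}\le w_J^\eta$. Applying (1.2) to $tg$ gives

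$$\|f\|_{\Psi_p}\le t^{1-\eta}\big[(2\sqrt\lambda+tw_J)^\eta+(tw_J)^\eta\big].$$

Choose $J=J_s=\lceil\log_2(2+2^iR/(\lambda s))\rceil$. Then $tw_J\le CJ2^{-J/2}\sqrt\lambda\lesssim\sqrt\lambda$. Combined with the $\Psi_p$ bound on $T$ from Step 1, this yields

$$r_s(T)\lesssim\lambda^{\eta/2}\min\{1,\,2^iJ_s^2/s\}^{(1-\eta)/2}.\tag{B.2}$$

The inequalities $R\le b^2$ and $R\le(i+2)^2\lambda D$ give two bounds on $J_s$:

$$J_s\lesssim(i+1)\log(e/\sigma),\qquad J_s\lesssim(i+1)\log(e+D/s).\tag{B.3}$$

**Step 3: Chaining.** Let $D'$ be the power of two in $[D,2D)$. A volumetric cover in dimension $D$ gives $r_s(T)\lesssim e^{-s/(2D)}r_{D'}(T)$ for $s\ge2D'$. The levels beyond $D'$ therefore contribute at most a constant times level $D'$ to the chaining sum.

Apply Lemma 2.1 with $S=1$ to a countable dense subset of $T$. The at most two values of $\pi$ contribute $\lesssim\lambda^{\eta/2}$. By (B.1) and (B.2),

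$$R_i\lesssim\lambda^\eta A^2,\qquad A=\sum_{s<2D}s^{1/p}\min\{1,\,2^iJ_s^2/s\}^{(1-\eta)/2}.\tag{B.4}$$

**Step 4: Evaluating the sum.** Put $\tau=1/p-(1-\eta)/2$ and $s_0=(i+1)^22^i\log^2(e/\sigma)$. By the first bound in (B.3), the term of index $s$ in $A$ is

$$\lesssim s_0^{1/p}\min\{(s/s_0)^{1/p},\,(s/s_0)^\tau\}.$$

*Case $\eta<1-2/p$.* Here $\tau<0$, so $A\lesssim s_0^{1/p}$. Hence

$$R\lesssim(i+2)^{2+4/p}\,2^{-i(\eta-2/p)}\,\sigma^{2\eta}\log^{4/p}(e/\sigma).$$

The factor depending on $i$ is bounded because $\eta p>2$.

*Case $\eta=1-2/p$.* Every term is $\lesssim s_0^{1/p}$. Since $D\le2b^2/\lambda$, there are $\lesssim(i+1)\log(e/\sigma)$ terms. The previous display holds with an extra factor $(i+1)^2\log^2(e/\sigma)$, which gives the claim.

*Case $\eta>1-2/p$.* Here $\tau>0$, and the second bound in (B.3) gives

$$A\lesssim\big((i+1)^22^i\big)^{(1-\eta)/2}\sum_{s<2D}s^\tau\log^{1-\eta}(e+D/s)\lesssim\big((i+1)^22^i\big)^{(1-\eta)/2}D^\tau.$$

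Insert this and $R_i\ge\lambda D/2$ into (B.4) to obtain

$$D^{1-2\tau}\lesssim\big((i+1)^24^i/\sigma^2\big)^{1-\eta}.$$

We have $1-2\tau=2-\eta-2/p>0$ and $(1-\eta)/(1-2\tau)=1-\kappa$. Therefore

$$R\le(i+2)^2\lambda D\lesssim(i+2)^4\,2^{-i(2\kappa-1)}\,\sigma^{2\kappa}.$$

In this case $\eta p>2$ is equivalent to $\kappa>1/2$, so the factor depending on $i$ is again bounded. ∎

## C Finishing the Proof of Theorem 3.1

The lower bounds are Propositions 4.1 and 4.2. For the upper bound, translate the class so that $0\in\mathscr F$, and fix $\varepsilon\le b$. Suppose that $M$ points of $\mathscr F$ lie in a ball of radius $2\varepsilon$ and are pairwise more than $\varepsilon$ apart. We claim that $\log M\lesssim H(\varepsilon)$.

Since $H(\varepsilon)\gtrsim1$, we may assume that $M\ge16$ and that $\sigma^2:=8\varepsilon^2/\log M\le1$. Let $\theta$ be uniform on the $M$ points. The mutual information satisfies

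$$I(\theta;Z)\le\frac{\mathbf E\|\theta-\mathbf E\theta\|_2^2}{2\sigma^2}\le\frac14\log M.$$

By Fano's inequality, every rule for identifying $\theta$ from $Z$ errs with probability at least $1/2$. Rounding the posterior mean succeeds whenever $\|\xi\|_2\le\varepsilon/2$, so $R\ge\varepsilon^2/8$. Theorem 2.1 now gives

$$\varepsilon^2\lesssim\sigma^{2\kappa}\log^\nu(e/\sigma).$$

In particular $\varepsilon^2\lesssim\sigma^\kappa$, so $\log(e/\sigma)\lesssim\log(e+1/\varepsilon)$. Substituting this back and using $2-2/\kappa=-\alpha$ gives $\log M=8\varepsilon^2/\sigma^2\lesssim H(\varepsilon)$, as claimed.

A maximal separated set is a cover. Hence

$$\log\mathcal N(\mathscr F,\varepsilon)\le\log\mathcal N(\mathscr F,2\varepsilon)+CH(\varepsilon).$$

Iterate until the radius reaches $b$, using $H(2\varepsilon)\le2^{-\alpha}H(\varepsilon)$. ∎

## D Results for Dependent Data

### D.1 Proof of Theorem 3.2

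The lower bound is Proposition 4.2. For the upper bound, split the sample into blocks of length $k$ and keep every other block. The joint law of the retained blocks is within $\frac nk\beta(k)$ of the product law in total variation (Yu, 1994). We may therefore assume that they are iid. The estimator halves its error in stages, using fresh blocks at each stage.

**One stage.** Suppose we are given $g\in\mathscr F$ with $\|g-f_\star\|_2\le\rho\le2b$, a failure probability $\delta'\le1/2$, and $N$ blocks. Define

$$T=\{f-g:f\in\mathscr F,\ \|f-g\|_2\le\rho\},\qquad\Lambda(h)=\mathbf E[(Y-g(X))h(X)].$$

Then $\mathcal E(g+h)-\mathcal E(g)=\|h\|_2^2-2\Lambda(h)$.

Put $\rho_j=2^{-j}\rho$, and let $J$ be the least integer with $\rho_J^2+2\Delta\rho_J\le\rho^2/8$. Then $\rho_J\gtrsim\rho^2/(\rho+\Delta)$, and $J=2$ if $\Delta=0$.

Let $T_0=\{0\}$. For $1\le j\le J$, Theorem 3.1 provides a $\rho_j$-net $T_j\subset T$ with $\log|T_j|\lesssim H(\rho_j)$. Join each point of $T_j$ to a nearest point of $T_{j-1}$. This gives at most $|T_j|$ links $u\in\mathscr F-\mathscr F$ at level $j$, each with $\|u\|_2\le2\rho_j$.

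For a link $u$, the block average of $(Y_i-g(X_i))u(X_i)$ has mean $\Lambda(u)$. Its standard deviation is at most

$$\sqrt{V/k}\,\|u\|_2+\|(f_\star-g)u\|_2.$$

Take $q=4\log(e+1/\rho_j)$. By Hölder's inequality, (1.1) and $\|u\|_4\lesssim1$,

$$\|(f_\star-g)u\|_2\le\|f_\star-g\|_q\,\|u\|_2^{1-4/q}\,\|u\|_4^{4/q}\lesssim q^{1/p}\rho^\eta\rho_j.$$

The standard deviation is thus $\lesssim\sqrt j\,\rho_jv$, where

$$v^2=V/k+\rho^{2\eta}\log^{2/p}(e+1/\rho).$$

Estimate each $\Lambda(u)$ at level $j$ by the median of means, with failure probability $2^{-j}\delta'/|T_j|$. Since $j\lesssim H(\rho_j)$, this is possible once $N\ge C(H(\rho_J)+\log(1/\delta'))$. For $h\in T_J$, let $\widehat\Lambda(h)$ be the sum of the estimates along its chain to $0$. With probability at least $1-\delta'$,

$$\max_{T_J}|\widehat\Lambda-\Lambda|\lesssim\frac v{\sqrt N}\sum_{j=1}^J\sqrt j\,\rho_j\sqrt{H(\rho_j)+\log(1/\delta')}\lesssim\rho v\sqrt{\frac{H(\rho)+\log(1/\delta')}N}.$$

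The last step holds because either $J=2$ or $\alpha<2$. Since $v^2/\rho^2\gtrsim1$, the condition

$$N\ge C\left[\frac{v^2}{\rho^2}\big(H(\rho)+\log(1/\delta')\big)+H\Big(\frac{\rho^2}{\rho+\Delta}\Big)\right]\tag{D.1}$$

permits all these estimates and makes the maximal error at most $\rho^2/32$.

Output $g+\widehat h$, where $\widehat h$ minimizes $\|h\|_2^2-2\widehat\Lambda(h)$ over $T_J$. Since $f_\star-g\in T$, inequality (3.1) and the choice of $J$ show that some point of $g+T_J$ has excess risk at most $\rho^2/8$. Hence

$$\mathcal E(g+\widehat h)\le\rho^2/8+4\cdot\rho^2/32=\rho^2/4.$$

By (3.1) again, the output is within $\rho/2$ of $f_\star$.

**Iteration.** Let $l_0$ be the least integer with $2^{l_0}\varepsilon\ge b$. Starting from any $g\in\mathscr F$, run the stage with $\rho=2^l\varepsilon$ and $\delta'=2^{-l}\delta$ for $l=l_0,\dots,1$. With probability at least $1-\delta$ all stages succeed, and the final excess risk is at most $\varepsilon^2$.

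Each term of (D.1) decays geometrically in $l$, apart from a factor linear in $l$. The total number of blocks is therefore at most a constant times the right side of (D.1) at $(\rho,\delta')=(\varepsilon,\delta)$. Multiplying by $2k$ gives (3.2). ∎

### D.2 Proof of Theorem 3.3

Part 2 is Proposition 4.4. In Part 1, the hypotheses imply $\eta p>\alpha$. Indeed, either $\alpha=2(1-\eta)/\eta$ or $\alpha<2$.

Translate so that $f_\star=0$. By Theorem 3.1 and (1.1), $r_s(\mathscr F)\lesssim s^{-\eta/\alpha}\log^C(e+s)$. Consequently

$$\sum_{s\ge S}s^{1/p}r_s(\mathscr F)\le\omega_S,$$

where $\omega_S\to0$ as $S\to\infty$, and the sequence $\omega_S$ depends only on $(\eta,p)$.

Apply Lemma 2.1 to the countable subclass. It gives a set $T_S\subset\mathscr F$ of size at most $e^S$ and a function $F_S$ with $\|F_S\|_2\lesssim\omega_S$. Each $f$ in the subclass satisfies $|f-g|\le F_S$ for some $g\in T_S$. This property passes to pointwise limits, and hence to all of $\mathscr F$. The case $S=1$ shows that $F=\sup_{f\in\mathscr F}|f|$ has $\|F\|_2\lesssim1$.

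Let $\ell_f=f^2-2Wf$, and write $\mathsf P$ and $\mathsf P_n$ for the population and empirical means. An empirical risk minimizer satisfies $\mathsf P_n\ell_{\widehat f_n}\le0$. Also, $|f-g|\le F_S$ implies $|\ell_f-\ell_g|\le2F_S(F+|W|)$. Therefore

$$\mathcal E(\widehat f_n)\le\max_{g\in T_S}|(\mathsf P-\mathsf P_n)\ell_g|+2(\mathsf P+\mathsf P_n)\big[F_S(F+|W|)\big].$$

By the ergodic theorem and Cauchy–Schwarz, almost surely $\limsup_n\mathcal E(\widehat f_n)\lesssim\omega_S(1+\|W\|_2)$. Letting $S\to\infty$ proves consistency.

For iid data with $|W|\le1$, each $\ell_g$ has variance $\lesssim1$. The same display then gives

$$\mathbf E\,\mathcal E(\widehat f_n)\lesssim e^S/\sqrt n+\omega_S,$$

uniformly over classes and laws. Let $n\to\infty$ and then $S\to\infty$. ∎
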